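# Acausal Spike Timing Dependent Plasticity Can Be Exactly Blind to Assembly Overlap in Reciprocal Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neurons shared by two assemblies correlate the remaining members, and spike timing dependent plasticity (STDP) can turn these correlations into synapses that fuse the assemblies. A causal (odd) learning window ignores this common input, but it also ignores the common input through which a stimulus trains an assembly. We ask which windows ignore the overlap, and whether any of them responds to the stimulus. We study the mean weight drift in linear networks with equal firing rates and symmetric excitatory weights, keeping motifs of every order. For synaptic kernels made of a delay and a cascade of exponential filters, there are three cases. With one filter and no delay, only odd windows are blind to overlap. With two filters and no delay, exactly one even window joins them, up to scale. With any delay, or with three or more filters, there are even windows that are blind to overlap, respond to stimuli, and reinforce existing synapses. With a delay, an explicit Mexican hat does all three. Combined with weak constant depression, these windows learn and keep any pattern of overlapping assemblies whose total weight per neuron is below one. Under fast homeostatic inhibition the cancellation remains exact, up to a constant, if all neurons receive the same total excitation.

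## I. INTRODUCTION

Groups of strongly interconnected neurons, or assemblies, have been a candidate substrate for memory since Hebb [1]. In visual cortex, similarly tuned neurons are preferentially and often reciprocally connected [2]. Since one neuron can take part in several memories [3], a theory of assemblies must explain how groups with common members remain distinct while their synapses stay plastic.

When learning is slow, the mean change of a synapse is the integral of the STDP window against the correlation of the pre- and post-synaptic spike trains [4]. In a recurrent network this correlation is a sum over connectivity motifs [5,6]. Ravid Tannenbaum and Burak [6] showed that the window shape and the synaptic latency set the weight of each motif. Ocker and Doiron [7] showed that common external input can train disjoint assemblies, which spontaneous activity then maintains. Manz and Memmesheimer [8] obtained stable overlapping assemblies with a symmetric window, under conditions on the firing rates or the pattern of memberships.

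Yang and Doiron [9] compared causal and acausal windows for two overlapping assemblies, using simulations and a mean field theory truncated at second order. Their acausal window fuses the assemblies at large overlap. Their causal window does not, because it is nearly odd in the time lag while the correlation induced by shared neurons is even.

This protection has a cost. The correlation induced by a training stimulus is also even, so an odd window discards it too. Indeed, some simulations in [9] gave the causal window an even component to speed up training. Can a window respond to common input from a stimulus and still ignore common input from shared neurons? To our knowledge this question has not been asked.

We show that in reciprocal linear networks it can. A shared neuron both drives two cells and relays spikes between them, whereas a stimulus only drives them. A suitable even window makes the relayed correlations cancel the driven ones at every motif order, for any number of assemblies. For the standard family of synaptic kernels we determine exactly when such windows exist. One of them is the balanced acausal window of [9] itself, when its width matches an alpha function kernel.

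## II. RESULTS

### A. Model Framework

#### 1. Neuronal dynamics

We consider $N$ excitatory linear Poisson neurons. A spike of neuron $j$ raises the intensity of neuron $i$ by $W_{ij}k(t)$, where $k$ is a bounded probability density on $[0,\infty)$. We write $K(z)=\int e^{-zt}k(t)\,dt$ and $\check k(t)=k(-t)$. Hats denote Fourier transforms, and $K$ without an argument means $K(i\omega)$.

The *load* of neuron $i$ is $\rho_i=\sum_jW_{ij}$. As in [9], homeostasis holds all neurons at one rate, which we scale out. Until Sec. II G it acts through a tonic input that adds no fast correlations. For $\|W\|<1$ the cross-spectrum is [10,11]

$$\hat C(\omega)=(I-KW)^{-1}(I-\bar KW^{\mathsf T})^{-1}.\tag{1}$$

We call $k$ a *cascade kernel* if

$$K(z)=e^{-dz}\prod_{j=1}^m(1+\tau_jz)^{-1},\qquad d\ge0,\quad m\ge1,\quad \tau_j>0.\tag{2}$$

This family includes exponential, double exponential and alpha function kernels, with or without a delay $d$.

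#### 2. Synaptic weight dynamics

A *window* is a real, bounded, integrable function $L(s)$ of the lag $s=t_{\rm post}-t_{\rm pre}$. Odd windows idealize the causal rule of [9], and even windows are acausal. The mean drift is [4,6]

$$\dot W_{ij}=-\theta+D_{ij}(W),\qquad D(W)=\sum_{a+b\ge1}S_{ab}\,W^a(W^{\mathsf T})^b,\tag{3}$$

$$S_{ab}=\int L(s)\,(k^{*a}*\check k^{*b})(s)\,ds .$$

Here $i\neq j$, hard bounds keep each weight in $[0,w]$, and $W_{ii}=0$. The constant $\theta$ collects chance coincidences and a fixed depression per spike [4]. We treat it as a free parameter. In the notation of [9], $S^f=S_{10}$, $S^b=S_{01}$, $S^{cc}=S_{11}$ and $S^{fb}=S_{20}+S_{02}$.

#### 3. Assemblies and training

An *architecture* is any family of subsets of neurons, called assemblies. Its weight matrix has $W^\star_{ij}=w$ if $i\ne j$ share an assembly, and $W^\star_{ij}=0$ otherwise. The architecture is *stored* if the drift at $W^\star$ is strictly positive on the first kind of pair and strictly negative on the second. By continuity, $W^\star$ then attracts all nearby weight matrices, symmetric or not.

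During training, each assembly receives its own independent modulation of intensity with autocovariance $\sigma^2\phi(s)$. We assume that $\phi$ is even, bounded and strictly decreasing in $|s|$. Let $\Sigma_{ij}$ count the assemblies containing both $i$ and $j$. Training adds to the drift the term

$$\sigma^2\sum_{a,b\ge0}H_{ab}\,W^a\Sigma(W^{\mathsf T})^b,\qquad H_{ab}=\int L\,(k^{*a}*\check k^{*b}*\phi)\,ds.\tag{4}$$

We call $H=H_{00}=\int L\phi\,ds$ the *stimulus response*.

For an odd window $H=0$, and both $D$ and (4) are antisymmetric matrices. The drifts of $W_{ij}$ and $W_{ji}$ then sum to $-2\theta$. For $\theta>0$, such a window can neither build nor hold a reciprocal pair.

### B. Windows That Are Blind to Overlap

Take two assemblies $A$ and $B$ with $|A|\ge3$, and neurons $i\in A\setminus B$ and $j\in B\setminus A$. If the assemblies are disjoint, then $D_{ij}(W^\star)=0$. We call a window *blind* if this remains true for every overlap and all small $w$. Define

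$$u_n=\sum_{a+b=n}k^{*a}*\check k^{*b},\qquad g_n=\int Lu_n\,ds=\sum_{a+b=n}S_{ab}\qquad(n\ge1).$$

**Lemma 1.** *The following are equivalent:*

1. *$L$ is blind.*
2. *$g_n=0$ for all $n\ge2$.*
3. *$D(W)=g_1W$ for every symmetric $W$ with $\|W\|<1$.*

Under a blind window, each synapse of a reciprocal network therefore evolves independently of the rest of the circuit. If $g_1>0$, existing synapses reinforce themselves.

Each $u_n$ is even, so all odd windows are blind, with $g_1=0$. This extends the excitatory cancellation in [9] to every order. It also reduces our question to even windows. Odd windows achieve $g_2=S^{cc}+S^{fb}=0$ by making both terms vanish. Even windows can instead make them cancel.

### C. Construction of Even Blind Windows

For $T>0$ define the even window

$$L_T(s)=k(T+s)+k(T-s)-k(s-T)-k(-s-T).\tag{5}$$

It has zero integral, so potentiation and depression are balanced. Our constructions rest on the identity

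$$g_n[L_T]=2\,k^{*(n+1)}(T).\tag{6}$$

This is a form of the fluctuation–dissipation relation [12]: in a reciprocal network, a suitably filtered correlation equals a response function.

**Theorem 2.** *Let $k$ be any kernel as in Sec. II A.*

*(a) If $k$ is absolutely continuous on $\mathbb R$ and $k'$ is bounded and integrable, then $L(s)=k'(|s|)$ is blind, with $g_1=0$.*

*(b) If $k$ vanishes before a delay $d>0$, then $L_T$ is blind for $0<T\le3d$, with $g_1=2(k*k)(T)$.*

*(c) If $K(z)$ is real and negative at some $z$ with $\operatorname{Re}z>0$, then some even blind window has $g_1>0$.*

*(d) If $|\arg K(i\omega)|\le\pi-\delta$ for all $\omega$ and some $\delta>0$, then every blind window has $g_1=0$.*

For a delayed exponential kernel, with time in units of its decay constant, part (b) gives

$$L_{3d}(s)=\begin{cases}2e^{-2d}\cosh s,&|s|<2d,\\ e^{-2d-|s|},&2d<|s|<4d,\\ -(1-e^{-6d})\,e^{4d-|s|},&|s|>4d,\end{cases}\qquad g_1=2de^{-d}.\tag{7}$$

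With a 3 ms delay, this window potentiates within $\pm12$ ms and depresses at longer lags.

### D. When Causality Is Necessary

**Theorem 3.** *Let $k$ be a cascade kernel.*

*(I) If $d=0$ and $m=1$, the blind windows are exactly the odd windows. All have $H=g_1=0$.*

*(II) If $d=0$ and $m=2$, the blind windows are exactly the sums of an odd window and $c\,k'(|s|)$ with $c\in\mathbb R$. All have $g_1=0$, and $H>0$ if and only if $c>0$.*

*(III) If $d>0$ or $m\ge3$, the even blind windows form an infinite dimensional space, which contains a window with $g_1>0$ and $H>0$. When $d>0$, $L_{3d}$ is such a window. It is a Mexican hat: nonnegative on a central interval and nonpositive outside it.*

Within this family, blindness thus requires an odd window only for the undelayed single exponential. Case III is exactly the case in which the phase lag of the kernel reaches half a cycle at a finite frequency.

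### E. The Acausal Window of Yang and Doiron

The balanced form of the acausal rule in [9] is $L^{ac}(s)=(1-\beta|s|)e^{-\beta|s|}$, with width $1/\beta$. For an alpha function kernel we can compute its effect at every order.

**Proposition 4.** *For $k(t)=te^{-t}$ and $L=L^{ac}$,*

$$g_n=(1-\beta)\,\frac{1+\beta+n(1-\beta)}{(1+\beta)^{2n+1}}.\tag{8}$$

*Hence overlap promotes between assembly synapses at every order when $\beta<1$, and the window is blind when $\beta=1$. If $0.6\le\beta<1$ and $\theta=0.9\,g_1w$, every architecture with loads below one is stored.*

At $\beta=1$ we have $S^{cc}=1/8$ and $S^{fb}=-1/8$. Every mixture of this window with an odd one is blind, whatever the causality parameter $\kappa$ of [9].

The simulations in [9] pair a 30 ms window with a 5 ms synapse. Their kernel is not an alpha function and their network has fast inhibition, so (8) does not apply literally. It suggests that the mismatch of timescales contributes to the fusion they observed.

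### F. Learning and Keeping Arbitrary Architectures

**Theorem 5.** *Let $L$ be even and blind with $g_1>0$. Let $W^\star$ be any architecture with loads below one.*

*(a) If $0<\theta<g_1w$, the architecture is stored. Moreover, let $W(0)$ be symmetric, above $\theta/g_1$ on pairs that share an assembly, and below $\theta/g_1$ on all other pairs. If the entrywise maximum of $W(0)$ and $W^\star$ has loads below one, then $W(t)=W^\star$ after a finite time.*

*(b) Suppose $H>0$ and each neuron belongs to at most $\nu$ assemblies. There is $c\in(0,1)$, depending only on $L$, $\phi$ and $\nu$, such that the following holds for $0<\theta<cg_1w$. Start from $W=0$, train with $\sigma^2=2\theta/H$ for a time $(\ln4)/g_1$, and then remove the stimuli. The weights reach $W^\star$ in finite time.*

*(c) Fix $\rho<1$ and $\theta=g_1w/2$. Every window in some $L^1$ neighborhood of $L$ stores all architectures with loads at most $\rho$. The neighborhood does not depend on $N$ or $w$.*

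The threshold $\theta/g_1$ is the same for every overlap and every number of assemblies, even as the loads approach one. Part (c) shows that storage does not require exact tuning of the window.

Two remarks connect these results to the setting of [9]. First, in its sparse population equations every motif except $S_{10}W$ carries the connection probability $p_0$. A blind window still removes all excitatory terms beyond first order, leaving the slope $S^f+p_0S^b$. Only the population averaged weights need to be symmetric.

Second, non-Poisson neurons multiply (1) by a baseline spectrum $\hat C^0$, which replaces $L$ by $L*C^0$ in (3). Suppose $C^0$ is a positive multiple of the Dirac function plus an even integrable function, and $\hat C^0>0$. By Wiener's lemma this replacement is a parity preserving bijection of windows. The statements about blindness and $g_1$ therefore hold for $L*C^0$.

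### G. Fast Inhibition and the Role of Reciprocity

We now add an inhibitory population whose output weights track the load, as the homeostatic rule in [9] requires. In linear response,

$$\hat y=\hat y^0+K(W\hat y-h\,\hat y_I),\qquad \hat y_I=\hat y_I^0+K_I\mathbf 1^{\mathsf T}\hat y/N,\qquad h_i=h_0+h_1\rho_i.$$

We assume $K_I=O(|K|)$, and that $y_I^0$ is independent noise with a bounded positive spectrum $C_I$. Equation (1) becomes

$$\hat C=R\,\big(I+|K|^2C_I\,hh^{\mathsf T}\big)\,R^*,\qquad R=\big(I-KW+KK_I\,h\mathbf 1^{\mathsf T}/N\big)^{-1},\tag{9}$$

and $D=\frac1{2\pi}\int\hat L(-\omega)(\hat C-I)\,d\omega$. We consider only networks with loads below one and stable activity, so that $R$ is bounded.

**Theorem 6.** *Let $k$ be a cascade kernel.*

*(a) If $W$ is symmetric and all loads equal $\rho$, inhibition adds the same constant $c(\rho)$ to every $D_{ij}$. This constant depends on $W$ only through $\rho$. A blind window with $c(\rho)<\theta<c(\rho)+g_1w$ therefore stores every architecture whose loads all equal $\rho$.*

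*(b) Neither symmetry nor equal loads can be dropped in general, even for odd windows. Without inhibition, no nonzero window gives $D_{ij}=0$ on all unconnected pairs of all directed networks. With $K_I=h_0=0$ and $h_1\ne0$, no nonzero window makes the drift between two disjoint assemblies independent of their loads.*

*(c) Let $d>0$, and fix any finite set of architectures, with equal or unequal loads. Some even blind window stores all of them in the presence of inhibition, with a single value of $\theta$.*

The two assembly network of [9] has unequal loads. Its mirror symmetry makes the correlation between the assemblies even, so odd windows cancel the inhibitory terms there as well. We do not obtain that exact cancellation with even windows. However, part (c) shows that with a delay, one even window keeps the assemblies segregated at every overlap for which activity is stable. The windows used for (c) have finer temporal structure than (7).

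### H. The Cost of a Short Delay

An arbitrarily short delay moves a single exponential kernel from case I to case III. The price is noise. For a balanced window, chance spike pairs make a weight diffuse at a rate proportional to $\|L\|_2^2$.

**Proposition 7.** *Let $m=1$ and $0<d\le\tau_1/2$. Over all even blind windows with $g_1=1$,*

$$\frac{\tau_1^2}{225\,d}\le\inf\|L\|_2^2\le\frac{34\,\tau_1^2}{d}.$$

*The normalized window (7) satisfies the upper bound, so it is optimal up to a constant factor.*

## III. DISCUSSION

We have identified a second way for STDP to ignore assembly overlap. An odd window discards every even correlation, including those caused by a stimulus. An even blind window discards the particular combinations of common input and chains that a reciprocal network generates. In case III this allows one fixed window to learn assemblies, reinforce them, and keep them apart.

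### A. Relation to Earlier Work

The motif expansion (3) comes from [5,6], and the idea that latency reweights motifs comes from [6]. The cancellation of common input by odd windows appears in [6,7] and is applied to overlap in [9]. Manz and Memmesheimer [8] found that temporally imprecise correlations limit assembly growth under a symmetric window, which is close in spirit to the depression by chains used here. Our contributions are the exact cancellation at all orders, the classification in Theorem 3, and the resulting learning and storage of arbitrary architectures.

The orthogonality of a filter and its derivative, which is the first order case of Theorem 2(a), is used in differential Hebbian learning [13]. Connectivity has also been inferred from correlations by nonlinear operations on the covariance matrix [14,15], and asymptotically from high frequency correlations [16]. Theorem 6(c) uses this last idea. By contrast, (6) recovers a symmetric weight exactly, through one fixed linear functional of the correlation of that pair alone. This is why a synapse can implement it.

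### B. Limitations

Our results concern the mean drift in a linear theory. We have not simulated integrate-and-fire networks or estimated how long an architecture survives weight noise. We assume one kernel for all excitatory synapses and measure lags between somatic spike times. Outside the cascade family, parts (c) and (d) of Theorem 2 leave open the kernels whose phase lag approaches half a cycle without exceeding it.

## IV. METHODS

### A. The blindness criterion

*Proof of Lemma 1.* We have $|g_n|\le(n+1)\|k\|_\infty\|L\|_1$, and for symmetric $W$,

$$D(W)=\sum_{n\ge1}g_nW^n.\tag{10}$$

Thus statement 2 implies statement 3, which implies statement 1.

Now let $A\cap B\neq\emptyset$ and write $W^\star=wM$. Then $D_{ij}=\sum_{n\ge2}g_n(M^n)_{ij}w^n$. Since $|A|\ge3$, there are walks of every positive length inside $A$ from $i$ to a shared neuron. Hence $(M^n)_{ij}>0$ for all $n\ge2$. If the series vanishes for all small $w$, statement 2 follows. ∎

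We will also use the generating function $g(\mu)=\sum_{n\ge1}g_n\mu^n$. For even $L$ and $|\mu|<1$, Plancherel's theorem gives

$$g(\mu)=\int Lc_\mu\,ds=\frac1{2\pi}\int\hat L\,\hat c_\mu\,d\omega,\qquad \hat c_\mu=\frac1{(1-\mu K)(1-\mu\bar K)}-1,\tag{11}$$

where $c_\mu=\sum_{n\ge1}\mu^nu_n$.

Suppose $1-\mu K(i\omega)\ne0$ for all real $\omega$ and all $\mu\in[-\Lambda,0]$. Since $K\to0$ at infinity, $|\hat c_\mu|\le C|K|$ for $\mu$ in a complex neighborhood of this interval. Both $\hat L$ and $K$ are square integrable, so the last integral in (11) is analytic there. For a blind window the identity theorem then gives

$$-g_1\Lambda=\frac1{2\pi}\int\hat L\,\hat c_{-\Lambda}\,d\omega.\tag{12}$$

### B. The response identity

Let $v=k-\check k$. The sum defining $u_n$ telescopes:

$$v*u_n=k^{*(n+1)}-\check k^{*(n+1)}.\tag{13}$$

Both sides are continuous for $n\ge1$. Since $L_T(s)=v(T+s)+v(T-s)$ and $u_n$ is even, $\int L_Tu_n\,ds=2(v*u_n)(T)$. This proves (6).

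For real $Q\in L^1(0,\infty)$, the function $L_Q=\int_0^\infty Q(T)L_T\,dT$ is an even window, and

$$g_n[L_Q]=2\int_0^\infty Q\,k^{*(n+1)}\,dt,\qquad \hat L_Q(\omega)=-4\operatorname{Im}K\int_0^\infty Q(t)\sin\omega t\,dt.\tag{14}$$

*Proof of Theorem 2.* (a) Here $L=v'$, so $g_n=(v'*u_n)(0)$. Differentiating (13) gives $v'*u_n=f+\check f$ with $f=k'*k^{*n}$. The function $f$ is continuous and vanishes on $(-\infty,0]$. Hence $g_n=0$ for all $n\ge1$.

(b) The continuous function $k^{*(n+1)}$ vanishes on $(-\infty,(n+1)d]$. Apply (6).

(c) Let $K(z_1)<0$ with $\operatorname{Re}z_1>0$, and note that $K(1)>0$. Choose a piecewise smooth path from $1$ to $z_1$ in the open right half-plane that avoids the isolated zeros of $K$. Join it to its mirror image to obtain a path $\gamma$ from $\bar z_1$ to $z_1$.

The image $K\circ\gamma$ is a closed curve. Its argument changes by the same odd multiple of $\pi$ along each half, so its winding number $\ell$ about zero is odd. Put

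$$Q(t)=\frac1{2\pi i\ell}\int_\gamma e^{-zt}\,\frac{K'(z)}{K(z)^3}\,dz.$$

This function decays exponentially, and it is real by mirror symmetry. By Fubini's theorem,

$$\int_0^\infty Q\,k^{*(n+1)}\,dt=\frac1{2\pi i\ell}\oint_{K\circ\gamma}\zeta^{n-2}\,d\zeta.$$

The right side equals one for $n=1$ and zero for $n\ge2$. So $L_Q$ is blind with $g_1=2$.

(d) We may take $L$ even and $\delta\le\pi/2$. For every $\Lambda\ge0$ we have $|1+\Lambda K|\ge\sin\delta$. Hence (12) applies, and $|\hat c_{-\Lambda}|\le C_\delta\min(1,\Lambda|K|)$. Therefore

$$|g_1|\le \frac{C_\delta}{2\pi}\int|\hat L|\min(\Lambda^{-1},|K|)\,d\omega.$$

The right side tends to zero as $\Lambda\to\infty$, by dominated convergence. ∎

### C. Classification for cascade kernels

*Proof of Theorem 3.* Both $g_n$ and $H$ depend only on the even part of $L$, so take $L$ even.

*Uniqueness in cases I and II.* Write $1/K(z)=P(z)=1+q_1z+q_2z^2$, where $q_2=0$ in case I. For $\operatorname{Re}x>0$ define

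$$\mathcal L(x)=\int_0^\infty e^{-xs}L(s)\,ds,\qquad F(x)=\frac{P(x)\mathcal L(x)}x.$$

The transform $\mathcal L$ is bounded and analytic, and $\mathcal L(x)\to0$ as $x\to+\infty$.

For $0<\mu<1$, the roots $z=-x_j$ of $P(z)=\mu$ are simple and negative. With $z=i\omega$,

$$\hat c_\mu=\frac{P(z)P(-z)}{(P(z)-\mu)(P(-z)-\mu)}-1.$$

Take residues at $z=-x_j$ and use $P(x_j)-\mu=2q_1x_j$. For $s>0$ this gives

$$c_\mu(s)=\frac{\mu}{2q_1}\sum_j\frac{P(x_j)\,e^{-x_js}}{x_jP'(-x_j)},\qquad\text{and so}\qquad g(\mu)=\frac\mu{q_1}\sum_j\frac{F(x_j)}{P'(-x_j)}.$$

In case I this reads $g(\mu)=\mu F(x_1)/q_1^2$. Blindness makes $F$ constant on an interval, and hence everywhere. Then $\mathcal L(x)=cx/(1+q_1x)$, and the limit at infinity forces $c=0$. Thus $L=0$.

In case II we have $x_1+x_2=q_1/q_2$ and

$$g(\mu)=\frac\mu{q_1q_2}\,\frac{F(x_1)-F(x_2)}{x_2-x_1}.\tag{15}$$

Let $G(x)=F(x)+q_1q_2g_1x$. Blindness says that $G(x)=G(q_1/q_2-x)$ on an interval, and hence on the strip $0<\operatorname{Re}x<q_1/q_2$. This reflection extends $G$ to an entire function.

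The bound $|G(x)|\le C(1+|x|)$ holds for $\operatorname{Re}x\ge q_1/(2q_2)$, and by reflection it holds everywhere. By Liouville's theorem $G$ is affine. Its reflection symmetry then makes it a constant $c$. Hence

$$\mathcal L(x)=\frac{cx-q_1q_2g_1x^2}{P(x)}.$$

The limit at infinity forces $g_1=0$. What remains is $cxK(x)$, the Laplace transform of $ck'$. Conversely, $k'(|s|)$ is blind by Theorem 2(a).

*The stimulus response.* Suppose an even window $L\ne0$ has zero integral, is nonnegative for $|s|<s_0$, and is nonpositive for $|s|>s_0$. Then

$$H=\int L(s)\,[\phi(s)-\phi(s_0)]\,ds>0.$$

Cascade kernels are log-concave, being convolutions of log-concave densities. For $m\ge2$ the kernel is therefore unimodal with $k(0)=0$, so $k'(|s|)$ has these properties. This completes case II.

The window $L_T$ has them too. It is nonzero because $\hat L_T=-4\sin(\omega T)\operatorname{Im}K$. It is nonnegative for $0<s<T+d$. For larger $s$ it equals $k(s+T)-k(s-T)$, and log-concavity makes the ratio $k(s+T)/k(s-T)$ nonincreasing.

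*Case III.* Fix $\epsilon>0$. Along $z=\epsilon+i\omega$, the phase lag of $K$ is

$$d\omega+\sum_j\arctan\frac{\tau_j\omega}{1+\tau_j\epsilon}.$$

It reaches $\pi$ at some $\omega_\epsilon>0$, where $K$ is real and negative. By (14), $Q_\epsilon(t)=e^{-\epsilon t}\sin\omega_\epsilon t$ gives

$$g_n=-2\operatorname{Im}\big[K(\epsilon+i\omega_\epsilon)^{n+1}\big]=0\qquad\text{for all }n\ge1.$$

The functions $Q_\epsilon$ are linearly independent. The map $Q\mapsto L_Q$ is injective by (14), since $\operatorname{Im}K(i\omega)\neq0$ almost everywhere. So the even blind windows form an infinite dimensional space.

If $d>0$, then $L_{3d}$ is blind with $g_1=2(k*k)(3d)>0$ and $H>0$. If $d=0$ and $m\ge3$, take the window of Theorem 2(c) and add a large positive multiple of $k'(|s|)$. This makes $H$ positive and changes no $g_n$. ∎

*Proof of Proposition 4.* Here $q_1=2$, $q_2=1$ and $x_{1,2}=1\mp\sqrt\mu$. Also $\mathcal L(x)=x/(x+\beta)^2$. Equation (15) becomes

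$$g(\mu)=\frac{\sqrt\mu}4\big[F(1-\sqrt\mu)-F(1+\sqrt\mu)\big],\qquad F(1-u)=\Big(1+\frac{1-\beta}{1+\beta-u}\Big)^2.$$

So $g_n$ is half the coefficient of $u^{2n-1}$ in $F(1-u)$, which gives (8).

For $\beta<1$ all $g_n$ are positive, and $g_n/g_1$ decreases with $\beta$ when $n\ge2$. At $\beta=0.6$,

$$\sum_{n\ge2}\frac{g_n}{g_1}=\sum_{j\ge1}\Big(1+\frac j5\Big)\Big(\frac{25}{64}\Big)^j<0.86.$$

If the loads are at most $\rho$, then

$$0\le\big((W^\star)^n\big)_{ij}\le w\rho^{n-1}.\tag{16}$$

By (10), $D_{ij}\ge g_1w$ on pairs that share an assembly, and $D_{ij}\le0.86\,g_1w$ on the others. ∎

### D. Weight dynamics

*Proof of Theorem 5.* The drift is locally Lipschitz, so the dynamics with hard bounds have unique solutions. For an even window the drift is a symmetric matrix, so symmetric weights stay symmetric.

(a) By Lemma 1, $\dot W_{ij}=g_1W_{ij}-\theta$. Each weight moves monotonically away from $\theta/g_1$ and reaches a bound in finite time. The trajectory stays below the entrywise maximum of $W(0)$ and $W^\star$, so $\|W\|<1$ throughout.

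(b) Let $\bar H=\|L\|_1\|\phi\|_\infty$, which bounds every $|H_{ab}|$. Choose $x\in(0,1)$ with

$$\nu\bar H\,[(1-x)^{-2}-1]\le H/4,$$

and put $c=x/(6\nu)$. While $0\le W\le xW^\star$, the entries of $W^a\Sigma W^b$ are at most $\nu x^{a+b}$. During training the drift is therefore

$$g_1W_{ij}-\theta+2\theta\Sigma_{ij}+e_{ij},\qquad |e_{ij}|\le\theta/2.$$

Weights with $\Sigma_{ij}=0$ stay at zero. The others satisfy $g_1W_{ij}+\theta/2\le\dot W_{ij}\le g_1W_{ij}+2\nu\theta$, so

$$\frac\theta{2g_1}(e^{g_1t}-1)\le W_{ij}(t)\le\frac{2\nu\theta}{g_1}(e^{g_1t}-1).$$

For $t\le(\ln4)/g_1$ the upper bound is at most $6\nu\theta/g_1<xw$, so these estimates hold until training ends. At that time the lower bound equals $3\theta/(2g_1)$. Part (a) now applies.

(c) By (10) and (16), replacing $L$ by $\tilde L$ changes each $D_{ij}(W^\star)$ by at most

$$w\,\|k\|_\infty\|\tilde L-L\|_1\sum_{n\ge1}(n+1)\rho^{n-1}.$$

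Storage persists whenever this is less than $g_1w/2$. ∎

### E. Inhibition

*Proof of Theorem 6.* (a) Let $\Pi=\mathbf 1\mathbf 1^{\mathsf T}/N$. Then $W\Pi=\Pi W=\rho\Pi$, and $h$ is a multiple of $\mathbf 1$. Both inhibitory terms in (9) are therefore multiples of $\Pi$. So (9) differs from (1) by $\psi(\omega)\Pi$, where $\psi$ depends on $W$ only through $\rho$. Integrating against the window gives the constant $c(\rho)$.

(b) Let a source neuron feed two disjoint directed chains of lengths $a,b\ge1$, ending at $i$ and $j$. Then $D_{ij}=S_{ab}w^{a+b}$. If these drifts all vanish, then

$$\int K^a\bar K^b\,d\xi=0\quad\text{for all }a,b\ge0,\qquad d\xi=\hat L(-\omega)|K|^2\,d\omega.\tag{17}$$

By the Stone–Weierstrass theorem, the image of the finite measure $\xi$ under $\omega\mapsto K(i\omega)$ is zero. For a cascade kernel $|K|$ strictly decreases with $|\omega|$, so this map is injective outside the countable set where $K$ is real. Hence $\xi=0$ and $L=0$.

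For two disjoint assemblies with loads $\rho_1,\rho_2$ and $K_I=h_0=0$, equation (9) gives the between assembly drift

$$D_{ij}=\frac{h_1^2\rho_1\rho_2}{2\pi}\int\frac{C_I\,d\xi}{(1-\rho_1K)(1-\rho_2\bar K)}.$$

If this is independent of the loads, expanding in $\rho_1$ and $\rho_2$ gives (17) for the measure $C_I\,d\xi$. Again $L=0$.

(c) For each architecture, (9) gives $\hat C=I+(K+\bar K)W^\star+O(|K|^2)$. Hence

$$|D_{ij}-g_1W^\star_{ij}|\le C\int|\hat L||K|^2\,d\omega,$$

with one constant $C$ for the whole finite set.

Choose a smooth function $\chi$ supported in $(-1,1)$ with $\chi^{(m)}(0)=1$. For $0<\eta<d$ let

$$Q(t)=\eta^{-2m}\chi^{(3m)}\big((t-2d)/\eta\big).$$

Its support lies in $(d,3d)$, so $L_Q$ is blind. As $t\downarrow0$,

$$(k*k)(2d+t)\sim \frac{t^{2m-1}}{(2m-1)!\,\prod_j\tau_j^2}.$$

Inserting this in (14) and integrating by parts gives $g_1\to2/\prod_j\tau_j^2$ as $\eta\to0$.

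On the other hand, $|\hat L_Q|\le4|K||\hat Q|$ and $|K|\le C'|\omega|^{-m}$, so

$$\int|\hat L_Q||K|^2\,d\omega\le C''\eta^{m+1}\int|\hat\chi(\eta\omega)|\,d\omega=O(\eta^m).$$

For small $\eta$, the choice $\theta=g_1w/2$ stores every architecture in the set. ∎

### F. The noise bound

*Proof of Proposition 7.* Rescale time so that $\tau_1=1$, and let $\Lambda=1/(2d)\ge1$. For $0\le\Lambda'\le\Lambda$, the imaginary part of $1+i\omega+\Lambda'e^{-i\omega d}$ has modulus at least $|\omega|/2$. This expression is also nonzero at $\omega=0$, so (12) applies.

We have $\hat c_{-\Lambda}=(1+\omega^2-E)/E$, where

$$E=(1+\Lambda\cos\omega d)^2+(\omega-\Lambda\sin\omega d)^2.$$

The second square is at least $\omega^2/4$. The first is at least $\Lambda^2/4$ when $|\omega|\le2\Lambda$. Hence $E\ge(\omega^2+\Lambda^2)/5$ for all $\omega$. Also

$$|1+\omega^2-E|\le2\Lambda\sqrt{1+\omega^2}+\Lambda^2\le3\Lambda\sqrt{\omega^2+\Lambda^2}.$$

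Thus $|\hat c_{-\Lambda}|\le15\Lambda/\sqrt{\omega^2+\Lambda^2}$. The Cauchy–Schwarz inequality in (12) gives $g_1^2\Lambda^2\le\frac{225}{2}\Lambda\|L\|_2^2$, which is the lower bound.

For the window (7), $\|L\|_2^2\le32d+36d^2\le50d$ and $g_1^2\ge4d^2/e$. Their ratio is at most $34/d$. ∎
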